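# Minimum Time Headway of Static Look-Ahead Platoon Control under Noisy Acceleration Communication and Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the Signal-to-Noise Ratio (SNR) of Vehicle-to-Vehicle (V2V) links limits the time headway of a platoon in which each vehicle listens to $r$ predecessors. The vehicles have actuation lags of at most $\tau_0$ and share a static linear control law with arbitrary real gains. Noise affects only the communicated accelerations, and string stability means an $L_2$ bound that is independent of the platoon length.

Without dead time, and with a prescribed ratio of signal energy to noise energy on each link, we show that the infimal headway is exactly the value of an explicit semidefinite program. For pointwise bounded noise and for independent zero-mean noise, we determine it within factors of 2.6 and 2. If the SNR does not increase with distance, a water-filling formula gives its order.

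We then admit unknown dead times up to $\theta_0\le\tau_0$, with lags of at least $\underline\tau$ and a common amplitude SNR $\rho\ge1$. Up to absolute constants, the infimal headway under worst-case noise is
$$\frac{\tau_0}{r\,\min\{r,\ \rho,\ 1+\underline\tau/\theta_0\}}.$$
For mean-square stability under independent zero-mean noise, $\rho$ is replaced by $\rho\sqrt r$.

## I. Introduction

The capacity of a lane of automated vehicles depends on how closely they can follow one another without amplifying disturbances. Under a Constant Time Headway Policy (CTHP), on-board sensing of the predecessor requires a headway of $2\tau_0$, where $\tau_0$ bounds the actuation lag. Darbha, Konduri and Pagilla [1] showed that ideal communication with $r$ predecessors permits any headway above $2\tau_0/(r+1)$, and they asked for a tight bound. Related sufficient conditions are known for other control laws and for delayed links [2]–[4].

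Random link failures have been analyzed through the mean dynamics [5] and through second moments [6], [7]. The closest work to ours is that of Ma, Pagilla and Darbha [8], who asked which headway a given SNR allows. For one predecessor and amplitude SNR $\rho$, they proved that the mean dynamics can be made string stable above the headway $\tau_0(1+\rho^{-1/2})^2/(1+\rho^{-1})$. They left multiple predecessors for future work. Their condition is sufficient only, and it does not bound individual trajectories.

This paper addresses the following problem: given the look-ahead range, the SNR of each link and the dead time, what is the smallest headway at which some choice of gains keeps the actual trajectories string stable? We use the static law of [1], with noise on the accelerations as in [8]. Gains may have either sign, and lags and dead times may differ between vehicles.

We make three contributions.

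1. Without dead time, we find the exact threshold for energy-bounded noise, for every range and every SNR profile. We also find it within a factor $1+\pi/2$ for the pointwise SNR of [8], and within a factor 2 for independent zero-mean noise (Theorem 3.2).
2. We evaluate the threshold (Theorem 3.3). At a fixed common SNR and large $r$, it is asymptotic to $2\tau_0/(\rho r)$ for energy-bounded noise. It has order $\tau_0/(\rho r^{3/2})$ for independent zero-mean noise. Thus the SNR divides the headway of a long look-ahead, whereas it changes the bound of [8] by at most a factor of two.
3. For a common SNR and dead times of at most $\tau_0$, we determine the joint dependence on range, SNR, lag and dead time up to absolute constants (Theorem 3.4).

The lower bounds use a determinantal representation of stable polynomials [9], which builds on work of Kummert, together with Szegő's inequality [10] and the Hermite–Biehler argument for entire functions [11]. The designs are verified by small-gain and circle-criterion arguments [12].

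Section II gives the model and definitions. Section III contains the theorems and proofs, Section IV a numerical example, and Section V our conclusions.

## II. Preliminaries

Vehicle $0$ leads, and the followers $i=1,\dots,N$ obey
$$\ddot x_i=a_i,\qquad \tau_i\dot a_i(t)+a_i(t)=u_i(t-\theta_i)+f_i(t).\tag{1}$$
Here $v_i=\dot x_i$, $u_i$ is the control input and $f_i$ is a disturbance. The lags $\tau_i>0$ and dead times $\theta_i$ are unknown constants with
$$\underline\tau\le\tau_i\le\tau_0,\qquad 0\le\theta_i\le\theta_0 .$$
The parameter range of [8] is $\underline\tau=\theta_0=0$.

**Definition 2.1.** For a standstill distance $d$ and a time headway $h>0$, the spacing error is $\delta_i=x_i-x_{i-1}+d+hv_i$.

The platoon moves steadily with zero spacing errors for $t\le0$. From now on, all variables denote deviations from that motion, so $d$ drops out. We write $\|\cdot\|$ for the $L_2(0,\infty)$ norm, $|\cdot|$ for the Euclidean norm and the induced matrix norm, and a hat for the Laplace transform.

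**Definition 2.2.** The platoon is *robustly string stable* if each vehicle loop is exponentially stable for all admissible $(\tau_i,\theta_i)$ and
$$\sum_{i=1}^N\mathbb E\big(\|a_i\|^2+\|\delta_i\|^2\big)\le K J^2,\qquad J^2:=\|v_0\|^2+\|a_0\|^2+\sum_{i=1}^N\|f_i\|^2 .\tag{2}$$
The constant $K$ must not depend on $N$, the lags, the dead times, the admissible noise or the deterministic inputs $v_0,f_i$. The expectation matters only for random noise.

This is a form of $(L_2,\ell_2)$ string stability [13].

We denote the open unit disk, the unit circle and the open right half-plane by $\mathbb D$, $\mathbb T$ and $\mathbb C_+$. Let $\mathcal P_r$ be the set of real polynomials of degree at most $r$. The coefficient of $z^l$ in $P$ is $P_l$, and $\|P\|_p$ is the $p$-norm of the coefficients.

Let $S$ be the $N\times N$ lower shift matrix, and identify $y\in\mathbb C^N$ with $y(z)=\sum_i y_iz^{i-1}$. For $P$ analytic on $\overline{\mathbb D}$, Parseval's identity gives
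$$\operatorname{Re}\,y^*P(S)y=\int_{\mathbb T}\operatorname{Re}P\,|y(z)|^2,\qquad |P(S)y|^2\le\int_{\mathbb T}|P|^2|y(z)|^2,\tag{3}$$
where the integrals are normalized means.

## III. Main Results

### A. Model of Noise

Vehicle $i$ receives $a_{i-l}+n_{i,l}$ from its $l$-th predecessor, for $1\le l\le r$. Links of length $l$ have amplitude SNR $\rho_l\in(0,\infty]$. We consider three classes of noise.

- **Pointwise bounded:** $|n_{i,l}(t)|\le|a_{i-l}(t)|/\rho_l$ for all $t$. This is the SNR constraint of [8], with no statistical assumption.
- **Energy bounded:** $\int_0^T n_{i,l}^2\,dt\le\rho_l^{-2}\int_0^T a_{i-l}^2\,dt$ for all $T$. This class contains the first.
- **Independent zero-mean:** $n_{i,l}=\xi_{i,l}(t)a_{i-l}$, where the $\xi_{i,l}$ are mutually independent measurable processes with $\mathbb E\xi_{i,l}(t)=0$ and $\mathbb E\xi_{i,l}(t)^2\le\rho_l^{-2}$. Correlation in time is arbitrary.

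For $p\in\{1,2\}$ and $P\in\mathcal P_r$, define
$$\nu_p(P)=\Big(\sum_{l=1}^r|P_l/\rho_l|^p\Big)^{1/p}.$$
We use $p=1$ with the first two classes and $p=2$ with the third.

### B. Spacing Error Propagation Equation

The control law is
$$u_i=\sum_{l=1}^r\Big[k_{a,l}(a_{i-l}+n_{i,l})-k_{v,l}(v_i-v_{i-l})-k_{p,l}(x_i-x_{i-l}+lhv_i)\Big].\tag{4}$$
Predecessors with index $m<0$ are computed from the leader by $a_m=a_0$, $v_m=v_0$ and $x_m=x_0+|m|hv_0$. The gains are any real numbers with $\sum_l lk_{p,l}\ne0$. Without this condition, the headway terms $lhv_i$ cancel from (4).

Let $h_{\rm pt}$, $h_{\rm en}$ and $h_{\rm ind}$ be the infima of the headways at which some gains give robust string stability for the three noise classes.

Define
$$A(z)=1-\sum_lk_{a,l}z^l,\quad B(z)=\sum_l\big[k_{v,l}(1-z^l)+lhk_{p,l}\big],\quad C(z)=\sum_lk_{p,l}(1-z^l).$$
Then
$$C(1)=0,\qquad B(1)=-hC'(1)\ne0.\tag{5}$$
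For a common lag $\tau$ and dead time $\theta$, propagation is governed by
$$\chi(s,z)=e^{s\theta}(\tau s^3+s^2)+(A(z)-1)s^2+B(z)s+C(z).$$
The characteristic function of a single vehicle is $\chi(s,0)$.

Our lower bounds need much less than (2). Consider an infinite string with $v_0=0$, $f_1=e^{-t}$ and no other disturbance. We call an internally stable design *subexponential* if
$$\limsup_{i\to\infty}(\mathbb E\|\delta_i\|^2)^{1/i}\le1$$
for every admissible common $(\tau,\theta)$ and every admissible noise. Robust string stability implies this property.

**Lemma 3.1.** *Suppose that the design is subexponential and that the time-invariant noise $\hat n_{i,l}=\Delta_l(s)\hat a_{i-l}$ is admissible. Then $\chi_\Delta:=\chi+s^2\sum_{l\ge1}A_l\Delta_l(s)z^l$ has no zeros in $\mathbb C_+\times\mathbb D$.*

*Proof.* Equations (1) and (4) give the power series identity
$$\chi_\Delta(s,z)\sum_{i\ge1}\hat\delta_i(s)z^{i-1}=\frac{(1-z+hs)e^{s\theta}}{s+1}.$$
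Since $|\hat\delta_i(s)|^2\le\|\delta_i\|^2/(2\operatorname{Re}s)$, the series converges on $\mathbb C_+\times\mathbb D$. The right side does not vanish there. ∎

We use the following published result. Matrices of smaller size are padded with zeros.

**Theorem 3.1** ([9, Theorem 2.1])**.** *Let $q(\lambda,z)$ be a polynomial of bidegree at most $(n,r)$, with $q(0,0)=1$ and no zeros in $\mathbb D^2$. Then $q=\det(I-V\operatorname{diag}(\lambda I_n,zI_r))$ for some matrix $V$ with $|V|\le1$.*

The next lemma eliminates all position and velocity gains from the problem.

**Lemma 3.2.** *Let $F,B,C\in\mathcal P_r$, with $B,C$ satisfying (5). Suppose that $\chi_F=\tau s^3+Fs^2+Bs+C$ has no zeros in $\mathbb C_+\times\mathbb D$. Then there is $E\in\mathcal P_r$ with*
$$E(1)=0,\qquad E'(1)=-\tau/h,\qquad 0\le\operatorname{Re}E\le\operatorname{Re}F\ \text{ on }\mathbb T .$$

*Proof.* Apply Theorem 3.1, with $n=3$, to
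$$q(\lambda,z)=(1-\lambda)^3\chi_F\Big(\frac{1+\lambda}{1-\lambda},z\Big)\Big/\chi_F(1,0).$$
Partition $V$ accordingly, and set $\Phi(z)=V_{11}+zV_{12}(I-zV_{22})^{-1}V_{21}$ for $z\in\mathbb D$. If $y'=(I-zV_{22})^{-1}V_{21}y$, then $V$ maps $(y,zy')$ to $(\Phi y,y')$. Hence $|\Phi|\le1$. Also,
$$q=\det(I-zV_{22})\det(I-\lambda\Phi).$$

The matrix $I-V\operatorname{diag}(I_3,zI_r)$ has the constant nonzero determinant $q(1,z)=8\tau/\chi_F(1,0)$, and $z$ occurs in only $r$ of its columns. Its inverse is therefore a matrix polynomial of degree at most $r$. The upper left block of this inverse is $(I-\Phi)^{-1}$. Thus
$$Z:=2(I-\Phi)^{-1}-I=(I+\Phi)(I-\Phi)^{-1}$$
is a polynomial of degree at most $r$, and $Z+Z^*\succeq0$ on $\overline{\mathbb D}$.

For $\lambda=(s-1)/(s+1)$ we have $I-\lambda\Phi=(sI+Z)(I-\Phi)/(s+1)$. Consequently,
$$\chi_F=\tau\det(sI+Z),\qquad F=\tau\operatorname{tr}Z,\quad B=\tau\operatorname{tr}\operatorname{adj}Z,\quad C=\tau\det Z .$$
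By (5), $Z(1)$ has rank two. Let $y$ be a unit null vector. Since $y^*(Z(1)+Z(1)^*)y=0$, positivity gives $y^*Z(1)=0$ as well. Hence $\tau\operatorname{adj}Z(1)=B(1)yy^*$. Jacobi's formula now gives $C'(1)=B(1)y^*Z'(1)y$, so $y^*Z'(1)y=-1/h$.

The polynomial $\tau y^*Z(z)y$ has the required properties, except that its coefficients may be complex. Replacing them by their real parts averages its real part at $z$ and $\bar z$. This preserves the inequalities because $F$ is real. ∎

We next give a sufficient condition. Let $b>0$, and let $M\in\mathcal P_r$ satisfy, for some $\varepsilon>0$,
$$M(1)=0,\quad M'(1)=-1/h,\quad \tau_0M_0<1,\quad \operatorname{Re}M\ge\varepsilon|1-z|^2\text{ on }\mathbb T.\tag{6}$$
Choose $k_{v,l}=0$ and $k_{p,l}=-bM_l$, so that $B=b$ and $C=bM$. The platoon matrix is then
$$X(s)=s^2W(s)+b(sI+M(S)),\qquad W(s)=\operatorname{diag}\big(e^{s\theta_i}(1+\tau_is)\big)+A(S)-I .$$

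**Lemma 3.3.** *These gains give robust string stability if there is $c>\nu_p(A)$ such that*
$$|X(j\omega)y|\ge c\,\omega^2|y|\tag{7}$$
*for all $\omega$, $N$, $y$ and all admissible lags and dead times.*

*Proof.* For $\theta=0$, the polynomial $\chi(s,0)$ is Hurwitz because $0<\tau M_0<1$. As $\theta$ increases, no zero reaches the imaginary axis, by (7) with $N=1$ and because $\chi(0,0)\ne0$. Any zeros in $\mathbb C_+$ lie in a bounded set independent of $\theta$. Hence each vehicle loop is stable. By induction on $i$, the signals $x_i-x_0$, $v_i$ and $a_i$ have finite expected energy.

In the rest of the proof, $s=j\omega\ne0$, signal norms include the expectation, and $K$ denotes constants that depend only on the design and the parameter bounds. Write $M=(1-z)Q$. Since $hQ(1)=1$, we can also write $hQ-1=(1-z)U$. The coefficient of $x_0$ in $u_i$ is $\sum_{l\ge i}k_{p,l}=bQ_{i-1}$. Therefore
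$$X\hat x=b\hat x_0Q(S)e_1+\hat g+\hat n,\qquad n_i=\sum_{l<i}k_{a,l}n_{i,l},\tag{8}$$
where $e_1$ is the first unit vector. The vector $g$ collects the disturbances and the remaining leader terms. The latter enter only the first $r$ rows, so $\|g\|\le KJ$.

We have
$$\|n\|\le\nu_p(A)\|a\|.\tag{9}$$
For $p=1$, this is the triangle inequality. For $p=2$, the processes $\xi_{i,l}$ are independent of each other and of all $a_m$ with $m<i$. Thus $\mathbb En_i(t)^2\le\sum_{l<i}(A_l/\rho_l)^2\,\mathbb Ea_{i-l}(t)^2$, and we sum and integrate.

Let $y=(sI+M(S))^{-1}e_1$. By (3) and (6),
$$\varepsilon|(I-S)y|^2\le\operatorname{Re}y^*M(S)y=\operatorname{Re}y_1\le|(I-S)y| .$$
Hence $(I-S)y$ and $sy=e_1-Q(S)(I-S)y$ are bounded uniformly in $\omega$ and $N$.

Set $\bar x=\hat x_0Q(S)y$. Then $|s^2\bar x|\le K|\hat v_0|$ and
$$X(\hat x-\bar x)=\hat g+\hat n-Ws^2\bar x .$$
Since $|W|\le K(1+|\omega|)$, inequality (7) and Parseval's identity give $\|a\|\le KJ+\|n\|/c$. By (9) and $c>\nu_p(A)$, we obtain $\|a\|+\|n\|\le KJ$.

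It remains to bound $\hat\delta=(I-S+hsI)\hat x-\hat x_0e_1$. For $|\omega|\ge1$, we have $|\hat\delta|\le(2+h)|\hat a|+|\hat v_0|$. For $|\omega|\le1$, use (8) and the identity $1-z+hs=h(s+M)-(1-z)^2U$ to obtain
$$\hat\delta=\hat v_0U(S)(I-S)y+\frac1b\Big[hI-U(S)(I-S)^2(sI+M(S))^{-1}\Big](\hat g+\hat n-W\hat a).$$
The function $(1-z)^2/(s+M)$ is analytic on $\overline{\mathbb D}$ and has modulus at most $1/\varepsilon$ on $\mathbb T$. By (3), the bracket is uniformly bounded. Thus $\|\delta\|\le KJ$. ∎

### C. Stability Analysis without Dead Time

We call a pair $(F,E)\in\mathcal P_r^2$ *feasible* if $E(1)=0$, $E'(1)=-1$ and $0\le\operatorname{Re}E\le\operatorname{Re}F$ on $\mathbb T$. Its *cost* is $F_0+\nu_p(F)$. Define
$$\eta_p=\inf\{F_0+\nu_p(F):\ (F,E)\text{ feasible}\}.\tag{10}$$
Nonnegative cosine polynomials have Gram matrix representations, so (10) is a semidefinite program with two Gram matrices of size $r+1$.

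**Theorem 3.2.** *Let $\theta_0=0$. For every $r\ge1$, every $\underline\tau\in[0,\tau_0]$ and every profile $\rho_1,\dots,\rho_r$, the platoon (1), (4) satisfies:*

*(a) $h_{\rm en}=\tau_0\eta_1$;*

*(b) $\tau_0\eta_1/(1+\pi/2)\le h_{\rm pt}\le\tau_0\eta_1$;*

*(c) $\tau_0\eta_2/2\le h_{\rm ind}\le\tau_0\eta_2$.*

*In each case, every $h>\tau_0\eta_p$ admits robustly string stable gains. Below the lower bound, no design is even subexponential.*

**Remark 3.1.** The lower bound in (b) uses only constant noise factors. It therefore also applies to mean dynamics whose mean factors are unknown in $[1-1/\rho_l,1+1/\rho_l]$, as in [8].

*Proof.* We first construct the gains. Let $h>\tau_0\eta_p$, and choose a feasible pair with cost below $h/\tau_0$. By mixing it with a small multiple of the feasible pair $(1-z,1-z)$, we may assume that $\operatorname{Re}E$ dominates a positive multiple of $|1-z|^2$. Choose $\tau_*>\tau_0$ with $\tau_*(F_0+\nu_p(F))<h$, and set
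$$M=E/h,\qquad c=1-\tau_*F_0/h,\qquad A=c+\tau_*F/h .$$
Then $A_0=1$, $\nu_p(A)<c$, and $\operatorname{Re}A\ge c+\tau_*\operatorname{Re}M$ on $\mathbb T$. Taking means gives $\tau_*M_0<1$, so (6) holds.

We verify (7) for a unit vector $y$. If $\omega^2\ge b/\tau_*$, then
$$-\omega^{-2}\operatorname{Re}y^*X(j\omega)y=\operatorname{Re}y^*\big(A(S)-b\omega^{-2}M(S)\big)y\ge c .$$
If $\omega^2<b/\tau_*$, write $Xy=bg-\omega^2A(S)y$, where
$$g=(j\omega\Lambda+M(S))y,\qquad\Lambda=\operatorname{diag}(1-\omega^2\tau_i/b)\succeq\beta I,\qquad\beta=1-\tau_0/\tau_* .$$
By (6), there is $\gamma$ with $|M|^2\le\gamma\operatorname{Re}M$ on $\mathbb T$. Thus (3) gives $|M(S)y|^2\le\gamma\operatorname{Re}y^*g\le\gamma|g|$. It follows that $\beta|\omega|\le|g|+\sqrt{\gamma|g|}$, and hence
$$b|g|\ge\omega^2\min\Big\{\frac{\beta\sqrt{b\tau_*}}2,\ \frac{b\beta^2}{4\gamma}\Big\}.$$
Take $b$ so large that this minimum exceeds $c+\|A\|_1$. Then (7) holds, and Lemma 3.3 proves all three upper bounds.

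For the lower bounds, take a subexponential design and set $\tau=\tau_0$.

*(a)* Let $\nu=\nu_1(A)$. We claim that $\chi-\nu s^2$ has no zeros in $\mathbb C_+\times\mathbb D$. By Lemma 3.1, we may assume $\nu>0$.

The echoes $\Delta_l=c_le^{-sT_l}/\rho_l$, with $0\le c_l\le1$ and $T_l\ge0$, are energy bounded. Let $s\to j\omega\ne0$ in Lemma 3.1. Since $\chi(j\omega,0)\ne0$, Hurwitz's theorem shows that $\chi_\Delta(j\omega,\cdot)$ has no zeros in $\mathbb D$. Each $\Delta_l(j\omega)$ can be any number of modulus at most $1/\rho_l$. Therefore
$$|\chi(j\omega,z)|>\omega^2\sum_{l\ge1}|A_l||z|^l/\rho_l,\qquad z\in\mathbb D .$$
Letting $|z|\to1$ and then using the minimum modulus principle, we get $|\chi(j\omega,z)|\ge\nu\omega^2$ on $\overline{\mathbb D}$.

For fixed $z\in\mathbb D$, the function $\nu s^2/\chi(s,z)$ is thus strictly proper, analytic in $\mathbb C_+$ and bounded by one on the imaginary axis. Its modulus is less than one in $\mathbb C_+$, which proves the claim.

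Apply Lemma 3.2 with $F=A-\nu$. Since $F_0+\nu_1(F)=1$, multiplying $(F,E)$ by $h/\tau_0$ gives a feasible pair of cost $h/\tau_0$. Hence $h\ge\tau_0\eta_1$.

*(b)* Zero noise belongs to every class. Lemmas 3.1 and 3.2 with $F=A$ therefore give
$$\eta_p\le(h/\tau_0)\,(1+\nu_p(A)).\tag{11}$$
The constants $\Delta_l=\pm1/\rho_l$ are pointwise bounded. By the same lemmas, $A+\sum_l\Delta_lA_lz^l$ has nonnegative real part on $\mathbb T$ for every choice of signs. Hence
$$\operatorname{Re}A(e^{j\phi})\ge\sum_{l\ge1}|A_l||\cos l\phi|/\rho_l .$$
Averaging over $\phi$ gives $\nu_1(A)\le\pi/2$, and (11) gives the bound.

*(c)* Let the $\xi_{i,l}$ be constant in time and equal to $\pm1/\rho_l$, with independent fair signs. Fix $s\in\mathbb C_+$ and let $m_i=\mathbb E|\hat x_i(s)|^2$. Then $m_1>0$, and $m_i=0$ for $i\le0$. Since $(1+hs)\hat x_i=\hat x_{i-1}+\hat\delta_i$, the series $\sum_i m_iz^i$ converges for $0<z<1$. Taking the variance of $\hat x_i$ conditional on the preceding vehicles gives
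$$m_i\ge\Big|\frac{s^2}{\chi(s,0)}\Big|^2\sum_{l=1}^r(A_l/\rho_l)^2m_{i-l}.$$
Multiply by $z^i$, sum over $i$, cancel the series and let $z\to1$. This yields $|s|^2\nu_2(A)\le|\chi(s,0)|$.

Now let $s\to j\omega$ with $\omega^2=B_0/\tau_0$. Then $\chi(j\omega,0)=C_0-\omega^2$, and internal stability gives $0<C_0<\omega^2$. Hence $\nu_2(A)<1$, and (11) completes the proof. ∎

To evaluate (10), define the *effective number of links*
$$\mu_p=1+\max\Big\{\sum_{l=1}^r\alpha_l:\ 0\le\alpha_l\le1,\ \sum_{l=1}^r(\alpha_l/\rho_l)^p\le1\Big\}.$$
This is a water-filling problem. For $p=1$, one takes the best links until their noise-to-signal ratios add up to one. Also let
$$\lambda_r=1-\cos\frac\pi{r+1},\qquad L(t)=(1-t)\lambda_r+\frac{2t}r .$$

**Theorem 3.3.** *The value of (10) has the following properties.*

*(a) If $\rho_1\ge\dots\ge\rho_r$, then $\dfrac1{r\mu_p}\le\eta_p\le\dfrac{48}{r\mu_p}$.*

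*(b) If $\rho_l=\rho\ge1$ for all $l$, then*
$$L\Big(\frac1\rho\Big)\le\eta_1\le\lambda_r\Big(1+\frac r\rho\Big),\qquad L\Big(\frac1{\rho\sqrt r}\Big)\le\eta_2\le\lambda_r\Big(1+\frac{\sqrt{2r}}\rho\Big).$$

*(c) In the setting of (b), $\rho r\,\eta_1\to2$ as $r/\rho\to\infty$.*

*Proof.* We begin with three facts.

First, suppose that $E\in\mathcal P_r$, $E(1)=0$ and $\operatorname{Re}E\ge0$ on $\mathbb T$. By the Fejér–Riesz theorem, $\operatorname{Re}E=|g|^2$ on $\mathbb T$, where $g=(1-z)q$ and $q\in\mathcal P_{r-1}$. Conversely, each such $q$ defines such an $E$. Since $(1-\cos l\phi)/(1-\cos\phi)$ has mean $l$, the mean of $\operatorname{Re}E/(1-\cos\phi)$ is $-E'(1)$. Thus
$$-E'(1)=2\|q\|_2^2,\qquad E_0=\|g\|_2^2,\qquad\sum_{l\ge1}|E_l|\le\|g\|_1^2-\|g\|_2^2\le rE_0.\tag{12}$$
The smallest eigenvalue of the $r\times r$ tridiagonal matrix with entries $(-1,2,-1)$ is $2\lambda_r$. Hence $E_0\ge-\lambda_rE'(1)$, with equality when $q$ is the corresponding eigenvector.

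Second, Szegő's inequality [10] states that $\max_{\mathbb T}|P'|\le r\max_{\mathbb T}|\operatorname{Re}P|$ for polynomials of degree at most $r$. Apply it to $E-\frac12\max_{\mathbb T}\operatorname{Re}E$. Together with the first fact and $\operatorname{Re}F\ge0$, it shows that every feasible pair satisfies
$$F_0\ge\lambda_r,\qquad |F_l|\le2F_0,\qquad\frac2r\le\max_{\mathbb T}\operatorname{Re}F\le F_0+\sum_{l\ge1}|F_l|.\tag{13}$$

Third, for $1\le m\le r$, let $k=r-m+1$ and $D_m=1+z+\dots+z^{m-1}$. Define $F^{(m)},E^{(m)}\in\mathcal P_r$ by
$$F^{(m)}=1+2\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)z^l,\qquad\operatorname{Re}E^{(m)}=\frac{|D_m|^2|1-z^k|^2}{4m}\ \text{ on }\mathbb T.$$
Then $0\le\operatorname{Re}E^{(m)}\le|D_m|^2/m=\operatorname{Re}F^{(m)}$. The polynomial $D_mD_k$ has $r$ coefficients with sum $mk$. By (12) and the Cauchy–Schwarz inequality,
$$-(E^{(m)})'(1)\ge\frac{mk^2}{2r}.\tag{14}$$

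*(a)* For a feasible pair of cost $\eta$, the numbers $\alpha_l=|F_l|/(2\eta)$ are admissible in the definition of $\mu_p$. Thus (13) gives $2/r\le2\eta\mu_p$.

For the upper bound, take an optimal $\alpha$. By rearrangement, we may assume that it is nonincreasing. Set $\alpha_0=1$, $\alpha_{r+1}=0$, and $t_n=\alpha_{n-1}-\alpha_n$ for $1\le n\le r+1$. Then $\sum t_n=1$ and $\sum nt_n=\mu_p$. Let
$$(F,E)=\sum_nt_n\big(F^{(\lceil n/2\rceil)},E^{(\lceil n/2\rceil)}\big).$$
We have $F_0=1$ and $0\le F_l\le2\alpha_l$, so $F_0+\nu_p(F)\le3$. Every term has $k\ge r/2$, so (14) gives $-E'(1)\ge r\mu_p/16$. Dividing the pair by $-E'(1)$ proves the bound.

*(b)* Let $t=1/\rho$ for $p=1$ and $t=1/(\rho\sqrt r)$ for $p=2$. In both cases $\nu_p(F)\ge t\sum_{l\ge1}|F_l|$. By (13), the cost is at least $(1-t)\lambda_r+2t/r$.

For the upper bounds, take the feasible pair with $F=E$ and $E_0=\lambda_r$. By (12) and (13), $\sum_{l\ge1}|E_l|\le r\lambda_r$ and $\sum_{l\ge1}E_l^2\le2r\lambda_r^2$.

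*(c)* Part (b) gives $\rho r\eta_1\ge2$. Since $\nu_1(F^{(m)})\le m/\rho$, inequality (14) gives $\rho r\eta_1\le2(1+\rho/m)(r/k)^2$. Take $m=\lceil\sqrt{r\rho}\,\rceil$. ∎

**Remark 3.2.** We have $r^{-2}\le\lambda_r\le\min\{\pi^2/(2r^2),2/r\}$, so $L(t)\ge\max\{r^{-2},2t/r\}$ for $0\le t\le1$. Without dead time, and for a common SNR $\rho\ge1$, it follows that
$$h_{\rm pt}\asymp h_{\rm en}\asymp\tau_0\Big(\frac1{r^2}+\frac1{\rho r}\Big),\qquad h_{\rm ind}\asymp\tau_0\Big(\frac1{r^2}+\frac1{\rho r^{3/2}}\Big),$$
where $\asymp$ hides absolute constants. Worst-case noise begins to dominate at $r\asymp\rho$, and independent zero-mean noise only at $r\asymp\rho^2$.

**Remark 3.3.** Part (a) covers path loss. For $\rho_l=\rho/l$ with $\rho\ge1$, it applies with $\mu_1\asymp\min\{r,\rho^{1/2}\}$ and $\mu_2\asymp\min\{r,\rho^{2/3}\}$. The lower estimates follow by filling the nearest links. The upper ones follow from $\sum_{l>m}\alpha_l\le\rho/m$ for $p=1$ and $\sum_{l>m}\alpha_l\le\rho/\sqrt m$ for $p=2$.

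**Remark 3.4.** The sufficient condition of [1] requires the $H_\infty$ norms of the $r$ propagation transfer functions to sum to at most one for all $\tau\in(0,\tau_0]$. Letting $\tau\to0$ and then $\omega\to\infty$ shows that it forces $\sum_l|k_{a,l}|\le1$. By Lemma 3.2 and (13), it cannot certify a headway below $\tau_0/r$ at any SNR.

### D. Stability Analysis with Dead Time

The design in Theorem 3.2 takes $b$ large, which is not possible in the presence of dead time. The next theorem uses a different design and an additional lower bound. We read $\underline\tau/\theta_0$ as $\infty$ when $\theta_0=0$.

**Theorem 3.4.** *Let $0\le\underline\tau\le\tau_0$, $0\le\theta_0\le\tau_0$, and $\rho_l=\rho\ge1$ for all $l$. Let $h^*$ be $h_{\rm pt}$, $h_{\rm en}$ or $h_{\rm ind}$. Set $\rho_*=\rho$ in the first two cases and $\rho_*=\rho\sqrt r$ in the third. Then*
$$\frac{\tau_0}{3r\mu}\le h^*\le\frac{1440\,\tau_0}{r\mu},\qquad\mu:=\min\Big\{r,\ \rho_*,\ 1+\frac{\underline\tau}{\theta_0}\Big\}.$$

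*Proof.* We first prove the lower bound. Zero dead time is admissible. Theorem 3.2 and Remark 3.2 therefore give $h\ge\tau_0/(3r\min\{r,\rho_*\})$ for every subexponential design.

Suppose that $\theta_0>0$. Fix an admissible $\tau$, set $\theta=\theta_0$, and take $z\in\mathbb D$. By Lemma 3.1, $G=\chi(\cdot,z)$ has no zeros in $\mathbb C_+$. It has the form $e^{s\theta}p_1(s)+p_2(s)$, with polynomials of degrees $\deg p_1=3$ and $\deg p_2\le2$.

For any function $G$ with these two properties and any $s_0\in\mathbb C_+$, consider
$$\Theta(s)=e^{s\theta}\,\overline{G(s_0-\bar s)}\big/G(s_0+s).$$
It is analytic on $\overline{\mathbb C}_+$ and has modulus one on the imaginary axis. It is bounded on $\overline{\mathbb C}_+$ because $\deg p_2<\deg p_1$. The Phragmén–Lindelöf principle gives $|\Theta|\le1$. Differentiating $\log|\Theta|$ along the real axis at $0$ yields
$$\operatorname{Re}\big(G'(s_0)/G(s_0)\big)\ge\theta/2 .$$
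Thus $G'$ has no zeros in $\mathbb C_+$, and it has the same form as $G$. Repeating the argument gives $|G'''|\ge(\theta/2)|G''|$ on $\mathbb C_+$.

Since $G''(0)=2A(z)$ and $G'''(0)=6(\tau+\theta)$, letting $\tau\to\underline\tau$ gives
$$|A|\le6(1+\underline\tau/\theta_0)\quad\text{on }\overline{\mathbb D}.$$
On the other hand, Lemma 3.2 at $(\tau,\theta)=(\tau_0,0)$ and (13) give $2/r\le(h/\tau_0)\max_{\mathbb T}|A|$. Hence $h\ge\tau_0/(3r(1+\underline\tau/\theta_0))$, which completes the lower bound.

Next, we construct the gains. Choose the time unit so that $\tau_0=1$, and let
$$m=\lfloor r/2\rfloor+1,\qquad\varphi=F^{(m)}/m,\qquad\Pi=\varphi(1-\varphi)+\frac{1-z}{3m}\in\mathcal P_r .$$
The coefficients of $\varphi$ are nonnegative with sum one, and $\varphi'(1)=(m^2-1)/(3m)$.

On $\mathbb T$, write $\varphi=x+jy$, so that $0\le x\le1$ and $|y|\le1$. The real part of $\varphi(1-\varphi)$ is $x(1-x)+y^2\in[0,5/4]$, and it is at least the square of the imaginary part $y(1-2x)$. Thus $|\varphi(1-\varphi)-9/8|\le9/8$, and consequently $|\Pi-3/2|\le3/2$. Moreover,
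$$\Pi(1)=0,\quad\Pi'(1)=-\frac m3,\quad\Pi_0\le\frac4{3m},\quad\sum_{l\ge1}|\Pi_l|\le\frac73,\quad\|\Pi\|_2^2\le3\Pi_0\le\frac8r ,$$
where the last estimate comes from averaging $|\Pi|^2\le3\operatorname{Re}\Pi$.

Set $R=\mu/40$, $c=1/20$ and $P=2R\Pi/3$. Since $\mu\le\min\{r,\rho_*\}$ and $m\ge r/2$, we have
$$|P-R|\le R\text{ on }\mathbb T,\qquad0<P_0<c,\qquad\nu_p(P)<c .$$
Choose $A=1-P_0+P$, $M=P/4$ and $b=4R$. Then (6) holds with
$$h=\frac{18}{Rm}\le\frac{1440}{r\mu}.$$

Finally, we verify (7). By conjugation, we may take $\omega>0$. Let
$$\kappa=1-R/\omega^2,\qquad\psi_i=e^{j\omega\theta_i}(1+j\omega\tau_i),\qquad\zeta_i=\psi_i-P_0-4jR/\omega .$$
Then $-X(j\omega)/\omega^2=\operatorname{diag}(\zeta_i)+\kappa P(S)$, and $|P(S)-RI|\le R$ by (3). It therefore suffices to show that $|\zeta_i+\kappa R|\ge|\kappa|R+c$ for each $i$. Dropping the index, this is
$$|\zeta|^2+2\kappa R\operatorname{Re}\zeta\ge2|\kappa|Rc+c^2.\tag{15}$$
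Let $\beta=\theta/(\tau+\theta)$ and $\sigma=\omega(\tau+\theta)$. Then $R\beta\le1/40$, $\sigma\le2\omega$, and
$$|\operatorname{Re}\psi-1|\le\beta\sigma^2,\qquad|\operatorname{Im}\psi|\le\sigma,\qquad|\psi|^2=1+(1-\beta)^2\sigma^2 .$$

*Case 1: $\kappa<0$.* Here $\omega^2<R$, so $\beta\sigma^2\le0.1$ and $0.85\le\operatorname{Re}\zeta\le1.1$. Also $|\operatorname{Im}\zeta|\ge4R/\omega-2\omega\ge2R/\omega$. Hence $(\operatorname{Im}\zeta)^2\ge4|\kappa|R$, and (15) follows.

*Case 2: $\kappa\ge0$ and $\beta\sigma^2\le0.9$.* Here $\operatorname{Re}\zeta\ge c$, which gives (15).

*Case 3: $\kappa\ge0$ and $\beta\sigma^2>0.9$.* Here $\beta|\psi|^2\ge\beta+0.9(1-\beta)^2\ge0.72$, so $\beta\sigma|\psi|\ge0.8$. Therefore
$$4R/\omega\le8R/\sigma\le10R\beta|\psi|\le|\psi|/4,\qquad|\zeta|\ge0.7|\psi| .$$
We also have $-\operatorname{Re}\psi\le3\beta|\psi|^2$. For $\beta\le1/3$ this follows from $\sigma^2\le\frac94|\psi|^2$, and for $\beta>1/3$ from $|\psi|\ge1$. Thus $c-\operatorname{Re}\zeta\le0.1+3\beta|\psi|^2\le4\beta|\psi|^2$. Since $\kappa\le1$,
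$$2\kappa R(c-\operatorname{Re}\zeta)+c^2\le0.21|\psi|^2\le|\zeta|^2 .$$

This proves (15) in all cases, and Lemma 3.3 completes the proof. ∎

**Remark 3.5.** A better SNR improves the order of the headway only while $\rho_*$ is below both $r$ and $1+\underline\tau/\theta_0$. In particular, if lags can be arbitrarily small, any positive dead time makes the order $\tau_0/r$ at every SNR. We have not optimized the constant 1440.

## IV. Numerical Example

We take $\tau_0=0.5$ s and $\rho=5$, as in [8], with no dead time. For any nonzero $q\in\mathcal P_{r-1}$ and $g=(1-z)q$, the choice $F=E$ and (12) give
$$h_{\rm en}\le\tau_0\,\frac{\|g\|_2^2+(\|g\|_1^2-\|g\|_2^2)/\rho}{2\|q\|_2^2}.$$
The table compares this with the lower bound $\tau_0L(1/\rho)$. The entries are evaluations of these formulas, in seconds, and are not simulation results.

| $r$ | Coefficients of $q$ | Lower bound on $h_{\rm en}$ | Upper bound on $h_{\rm en}$ | Ideal-link bound of [1] |
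|---|---|---|---|---|
| 1 | 1 | 0.600 | 0.600 | 0.500 |
| 2 | 1, 1 | 0.300 | 0.300 | 0.333 |
| 5 | 2, 3, 3, 3, 2 | 0.093 | 0.109 | 0.167 |
| 10 | 3, 5, 6, 6, 6, 6, 6, 6, 5, 3 | 0.036 | 0.046 | 0.091 |

For one predecessor, the bound of [8] is 0.8727 s. With ten predecessors and arbitrary errors of up to 20% in every communicated acceleration, the threshold is at most about half the bound of [1] for ideal links.

## V. Conclusion

For static CTHP control with noisy acceleration links and no dead time, we have determined the infimal headway exactly for energy-bounded noise. For pointwise bounded and independent zero-mean noise, we have determined it within small factors. For a common SNR and dead times of at most $\tau_0$, we have found its order jointly in range, SNR, lag and dead time.

The designs assume exact measurements of relative positions and of each vehicle's own speed, and they may use gains of both signs. The constant in (2) can be large, so the results do not certify collision avoidance or respect for actuator limits. The exact thresholds for the other two noise classes at general $r$, and sharp constants with dead time, are not settled here.
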